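\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}

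\title{Optimal quantization for worst-case Lasso recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which $Q$-level quantizer gives the smallest Lasso error when a single Gaussian matrix with $M$ rows must serve every unit signal in a $d$-dimensional subspace. We find the optimal error, with its constants, whenever $d$, $Q$ and $M/(d\log Q)$ tend to infinity. It is attained by placing some thresholds according to an explicit bimodal density and the others in a geometric progression reaching $\sqrt d$. The unbiased Lloyd-Max quantizer, which is the best choice for a fixed signal, is suboptimal throughout this range, and by an unbounded factor in part of it.
\end{abstract}

\section{Introduction}

Let a unit vector $\bx\in K$ be observed through $\by=f(\bPhi\bx)\in\R^M$, where $\bPhi$ is a Gaussian matrix and the quantizer $f$ acts on each entry. The $K$-Lasso estimates $\bx$ by solving
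\begin{equation}\label{lasso}
\text{minimize } \|\bPhi\bx'-\by\|_2\quad\text{subject to}\quad \bx'\in K .
\end{equation}
For a standard normal variable $g$, put
\[
z(t)=f(t)-t,\qquad \mu=\E[f(g)g],\qquad \sigma^2=\E[z(g)^2],\qquad \eta^2=\E[z(g)^2g^2].
\]
If $\mu=1$ and $\bx$ is fixed before $\bPhi$ is drawn, Plan and Vershynin \cite{PV} bound the error by a multiple of $(\sqrt d\,\sigma+\eta)/\sqrt M$, where $d$ is the effective dimension of $K$. Gu, Tu, Shi, Case, Needell and Plan \cite{Gu} accordingly choose $f$ to minimize $\sigma$ subject to $\mu=1$. This gives a multiple of the Lloyd-Max quantizer, and the analyses in \cite{TAH,SL} lead to the same thresholds. The parameter $\eta$ has no influence on the design, since it is not multiplied by $\sqrt d$.

A sensing device, however, uses one matrix for all of its signals. Which quantizer is best for the worst of them? We answer this when $K$ is a subspace, the least-squares case of \cite{Gu}. Theorem \ref{main} shows that the least worst-case error attainable with $Q$ levels is asymptotic to
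\begin{equation}\label{formula}
F_*:=\inf_{0<p<1}\left\{\frac{1}{pQ}\sqrt{\frac{2C_*\,d\log Q}{M}}+\frac{d}{2M}\Big(1-d^{-1/((1-p)Q)}\Big)\right\},
\end{equation}
where $C_*\approx4.50$ is defined in Lemma \ref{density}.

The two terms have different causes. There are about $Q^d$ signals with nearly independent rounding errors, and the worst of them errs in the direction of largest variance. The first term is thus governed by $\max(\sigma,\eta)$. At high resolution the Lloyd-Max density gives $\eta^2=3\sigma^2$, whereas the optimal density makes the two equal. The second term comes from signals that align with a few rows of $\bPhi$ and so produce measurements of any size up to $\sqrt d$. One signal can do both kinds of damage at once, and $p$ is the share of the thresholds spent on the first kind.

Uniform guarantees for a given nonlinearity appear in \cite{GS,ABC}, and for dithered uniform quantizers in \cite{XJ,CLDN}; see \cite{MY} for least squares with quantized random frames. The closest result is that of Abdalla, Balan and Chen \cite{ABC}, who show that uniformity costs at most logarithmic factors. Their bound involves the sub-Gaussian norm of $f(g)-\mu g$, which is at least a constant times $\mu$ for every bounded $f$, so it does not tend to zero with $Q$. We know of no earlier optimization of the worst-case error over quantizers. Our subject is the decoder \eqref{lasso} only, and decoders that enforce consistency can converge faster in $M$ \cite{Jac}.

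We use the classical method of point densities \cite{GN}. The lower bound also borrows the planting argument \cite{AC} and the truncated second moment method \cite{IS}, and the distribution we plant resembles the hidden-direction models of \cite{DKS,BRST}.

\section{Preliminaries and Model}

\paragraph{Preliminaries}
The standard normal density is $\varphi$, logarithms are natural, and $\lesssim$ means inequality up to an absolute constant. We write
\[
\alpha=\frac Md,\qquad \beta=\frac{M}{d\log Q},\qquad \Delta=\frac1{Q\sqrt\beta}=\frac1Q\sqrt{\frac{d\log Q}{M}} .
\]
All limits are taken along a sequence of triples $(d,Q,M)$ with
\begin{equation}\label{regime}
d\to\infty,\qquad Q\to\infty,\qquad \beta\to\infty ,
\end{equation}
and quantizers vary along the sequence. Constants in $O(\cdot)$ may depend on parameters declared to be fixed.

For $k\le n$, the singular values of a standard Gaussian $k\times n$ matrix lie within $\sqrt k+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ \cite{DS}. We also need a maximal inequality. In it, $P_M$ is the average over $M$ independent samples and $P$ is the expectation.

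\begin{thm}[{\cite[Corollary 5.1]{CCK}}]\label{maximal}
Let $\mathcal F$ be a suitably measurable class of functions bounded by $U$. Suppose that, under every probability measure and for $0<\epsilon\le1$, its $L^2$ covering number at radius $\epsilon U$ is at most $(\Gamma/\epsilon)^D$, where $\Gamma\ge e$ and $D\ge1$. If $PX^2\le\vartheta^2U^2$ for all $X\in\mathcal F$, with $0<\vartheta\le1$, then
\[
\E\sup_{X\in\mathcal F}|(P_M-P)X|\lesssim U\left(\vartheta\sqrt{\frac{D\log(\Gamma/\vartheta)}M}+\frac{D\log(\Gamma/\vartheta)}M\right).
\]
\end{thm}

Our classes are jointly Borel and indexed by compact sets, so measurability causes no difficulty.

\paragraph{Model}
We take $K$ to be a $d$-dimensional subspace. By rotation invariance we may assume that $K=\R^d$ and that $\bPhi$ has independent rows $\ba_1,\dots,\ba_M\sim N(0,I_d)$. A \emph{$Q$-level quantizer} is constant on each of at most $Q$ intervals, its cells, which partition $\R$. Their endpoints are its thresholds, and its levels are arbitrary real numbers. It may depend on $d$ and $M$, but not on $\bPhi$.

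\begin{defn}
The worst-case error $\cE(f)$ is the least $\epsilon$ such that, with probability at least $0.99$, the solution of \eqref{lasso} satisfies $\|\bx'-\bx\|_2\le\epsilon$ for all $\bx\in S^{d-1}$ simultaneously. The infimum of $\cE(f)$ over all $Q$-level quantizers is $\cE_*$.
\end{defn}

The normal equations give
\begin{equation}\label{normal}
\bx'-\bx=\Big(\frac{\bPhi^T\bPhi}{M}\Big)^{-1}\bxi(\bx),\qquad \bxi(\bx):=\frac1M\sum_{i=1}^M z(\ip{\ba_i}{\bx})\,\ba_i ,
\end{equation}
and $\|\bPhi^T\bPhi/M-I\|\lesssim\alpha^{-1/2}$ with probability $1-o(1)$. In particular,
\begin{equation}\label{quantile}
\PP\Big\{\sup_{\bx}\|\bxi(\bx)\|_2\le(1+o(1))\,\cE(f)\Big\}\ge0.99-o(1).
\end{equation}

\begin{defn}
A sequence of quantizers with thresholds $\tau_j$ has \emph{point density} $\lambda$ and \emph{mass} $p$ if $Q^{-1}\sum_j\delta_{\tau_j}$ converges vaguely to a measure $\nu$ of total mass $p$ whose absolutely continuous part has density $\lambda$.
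\end{defn}

Every sequence has a subsequence of this kind, and $\int\lambda\le p\le1$.

\section{Theoretical Results}

\subsection{The density that balances $\sigma$ and $\eta$}

The high-resolution counterparts of $Q^2\sigma^2$ and $Q^2\eta^2$ are
\[
I_\sigma(\lambda)=\frac1{12}\int\frac{\varphi(t)}{\lambda(t)^2}\,dt,\qquad
I_\eta(\lambda)=\frac1{12}\int\frac{t^2\varphi(t)}{\lambda(t)^2}\,dt .
\]

\begin{lem}\label{density}
The function $J(\theta)=\int\big((1-\theta+\theta t^2)\varphi(t)\big)^{1/3}dt$ has a unique maximizer $\theta_*$ on $[0,1]$, and $0<\theta_*<1$. Put
\[
\lambda_*(t)=\frac{\big((1-\theta_*+\theta_*t^2)\varphi(t)\big)^{1/3}}{J(\theta_*)},\qquad C_*=\frac{J(\theta_*)^3}{12}.
\]
Then $I_\sigma(\lambda_*)=I_\eta(\lambda_*)=C_*<5.64$. If $p>0$, $\lambda\ge0$ and $\int\lambda\le p$, then $\max(I_\sigma(\lambda),I_\eta(\lambda))\ge C_*/p^2$, with equality only if $\lambda=p\lambda_*$ almost everywhere.
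\end{lem}

\begin{proof}
The function $J$ is strictly concave, and
\[
3J'(\theta)=\int(t^2-1)\,\varphi\cdot\big((1-\theta+\theta t^2)\varphi\big)^{-2/3}dt .
\]
This is positive at $\theta=0$. It tends to $-\infty$ as $\theta\to1$, since $|t|^{-4/3}$ is not integrable at the origin. So $\theta_*$ is interior, and $J'(\theta_*)=0$ says that $I_\sigma(\lambda_*)=I_\eta(\lambda_*)$. By H\"older's inequality,
\[
(1-\theta_*)I_\sigma(\lambda)+\theta_*I_\eta(\lambda)\ge \frac{J(\theta_*)^3}{12\,(\int\lambda)^2},
\]
with equality exactly for multiples of $\lambda_*$. Testing with the $N(0,5)$ density gives $C_*\le\frac{5\pi}6(\frac53)^{3/2}<5.64$.
\end{proof}

\subsection{A lower bound for every quantizer}

To find a bad signal, we change the law of $\bPhi$ so that a randomly chosen signal is bad. The next lemma gives conditions under which the change cannot be detected.

\begin{lem}\label{plant}
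Let $n,Q\to\infty$ and fix $\delta\in(0,1)$ and $B>0$. Let $(s,h,y)$ be standard normal in $\R^3$. Suppose that $m$ and $\Psi=\Psi(s,h,y)$ satisfy $\E\Psi=0$, $\|\Psi\|_\infty\to0$,
\[
m\,\E\Psi^2\le2(1-\delta)\,n\log Q,\qquad
m\,\E[\Psi(s,h,y)\Psi(s,h,y')]\le\frac{Bn\log Q}{Q^2}\cdot\frac{q^2}{1-q^2},
\]
whenever $y,y'$ are standard normal with correlation $q\in(-1,1)$ and independent of $(s,h)$. Let $(s_i,h_i,\by_i)$, $i\le m$, be independent standard normal vectors in $\R^{2+n}$, and put
\[
L_{\bw}=\prod_{i\le m}\big(1+\Psi(s_i,h_i,\ip{\by_i}{\bw})\big).
\]
Then the average $L$ of $L_{\bw}$ over $\bw\in S^{n-1}$ satisfies $\E|L-1|\to0$.
\end{lem}

\begin{proof}
Under the law with density $L_{\bw}$, the variable $\log L_{\bw}$ has mean
\[
m\,\E[(1+\Psi)\log(1+\Psi)]\le(1-\delta+o(1))\,n\log Q
\]
and variance $O(n\log Q)$. Let $\Lambda=Q^{(1-\delta/2)n}$, and let $\tilde L$ be the average of $L_{\bw}\one\{L_{\bw}\le\Lambda\}$. Chebyshev's inequality gives $\E(L-\tilde L)\to0$. Since $\tilde L\le L$ and $\E L=1$, it remains to prove that $\E\tilde L^2\le1+o(1)$.

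Let $\bw,\bw'$ be independent and uniform, and put $q=\ip{\bw}{\bw'}$ and $u=-\log(1-q^2)$. The law of $1-q^2$ is $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. Hence $\PP(u\ge r)\le e^{-(n-1)r/2}$. By the truncation, pairs with $e^{u/2}\ge Q/\log Q$ contribute at most $\Lambda(\log Q/Q)^{n-1}=o(1)$ to $\E\tilde L^2$. For the other pairs,
\[
\frac{q^2}{1-q^2}=e^u-1\le ue^u\le\frac{uQ^2}{\log^2Q},
\]
so that $\E L_{\bw}L_{\bw'}=(1+\E[\Psi(s,h,y)\Psi(s,h,y')])^m\le e^{Bnu/\log Q}$. The mean of the last expression is at most $\big(1-\frac{2Bn}{(n-1)\log Q}\big)^{-1}=1+o(1)$.
\end{proof}

Take any sequence $R\to\infty$ with $R\le\log d$. We describe the response of $f$ to large inputs by
\[
\cR=\big\{z(t)/t:\ R\le|t|\le\sqrt d/R\big\}\cup\{0\},\qquad \omega=\operatorname{diam}\cR .
\]

\begin{prop}\label{lower}
Suppose that $f$ has point density $\lambda$ and that $\cE(f)=O(\Delta+1/\alpha)$.
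\begin{enumerate}
\item[(a)] For each finite constant $C$ with $0<C\le\max(I_\sigma(\lambda),I_\eta(\lambda))$,
\[
\cE(f)\ge(1-o(1))\Big(\sqrt{2C}\,\Delta+\frac{\omega}{2\alpha}\Big).
\]
\item[(b)] If also $\mu=1$ and $\eta=o(\sqrt M\Delta)$, then for each finite constant $C$ with $0<C\le I_\eta(\lambda)$,
\[
\cE(f)\ge(1-o(1))\Big(\sqrt{2C}\,\Delta+\frac{\sup_{r\in\cR}|r|}{\alpha}\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Write $\cE=\cE(f)$. Fix $T\ge1$ and $\gamma\in(0,1)$, and put $\kappa=\sqrt{1-\gamma^2}$.

\smallskip\noindent\emph{Step 1: the function $z$ is small on most of $[-2T,2T]$.}
By assumption $(\cE+\Delta)\sqrt\alpha\to0$. Choose $\ell\to\infty$ so slowly that $\ell^2=o(d)$ and $\zeta:=\ell(\cE+\Delta)\sqrt\alpha\to0$. Then
\begin{equation}\label{zeta}
Q\zeta\to\infty,\qquad \zeta/\sqrt M=o(\cE+\Delta).
\end{equation}
We claim that $\PP(|z(g)|>\zeta)\to0$. Let $\bx$ be the first basis vector. Given $\bPhi\bx$, the last $d-1$ coordinates of $\bxi(\bx)$ are independent centered normal variables of variance $\|z(\bPhi\bx)\|_2^2/M^2$. If $\PP(|z(g)|>\zeta)\ge c>0$ along a subsequence, then $\|\bxi(\bx)\|_2\ge\frac12\zeta\sqrt{c/\alpha}$ with probability $1-o(1)$. This contradicts \eqref{quantile}.

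Cut $[-2T,2T]$ at the thresholds of $f$ and at the multiples of $1/(\gamma Q)$. Call an open piece $I$ \emph{good} if $|z|\le2\zeta$ on $I$. On each piece $z$ varies by at most $1/(\gamma Q)\le\zeta$. So the union $G$ of the good pieces has measure $4T-o(1)$.

\smallskip\noindent\emph{Step 2: an oscillating test function.}
Let $(s,h,y)$ be standard normal and $t=\kappa s+\gamma y$. We treat two cases together, which will measure the error along $\bx$ and orthogonal to $\bx$. With $c_I$ the midpoint of the good piece $I$, define
\[
\begin{array}{llll}
\text{radial case:}& X=z(t)t,&\quad \psi(t)=c_I(c_I-t)\text{ on }I,&\quad \chi(h)=1,\\[2pt]
\text{tangential case:}& X=z(t)h,&\quad \psi(t)=c_I-t\text{ on }I,&\quad \chi(h)=h\one\{|h|\le T\},
\end{array}
\]
and set $\psi=0$ off $G$. Then $\psi=O(1/Q)$. Since $\psi$ has integral zero on each piece, it has a primitive that is uniformly $O(Q^{-2})$.

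For fixed $s$, let $\hat\psi_j(s)$ be the coefficients of $y\mapsto\psi(\kappa s+\gamma y)$ in the orthonormal Hermite basis. The coefficient of index $j+1$ of the primitive, as a function of $y$, is $\gamma\hat\psi_j(s)/\sqrt{j+1}$. Therefore, uniformly in $s$,
\begin{equation}\label{hermite}
\sum_{j\ge0}\frac{\hat\psi_j(s)^2}{j+1}=O(Q^{-4}).
\end{equation}

We now remove the first two coefficients without leaving $G$. For $|s|\le T$, the set $G_s=\{|y|\le1:\kappa s+\gamma y\in G\}$ has measure $2-o(1)$, uniformly in $s$. The Gram matrix of $1$ and $y$ in $L^2(G_s,\varphi)$ thus has a bounded inverse. So there is an affine function $A_s$, with coefficients $O(Q^{-2})$, such that
\[
\tilde\psi(s,y)=\big(\psi(t)-A_s(y)\one_{G_s}(y)\big)\one\{|s|\le T\}
\]
is orthogonal to $1$ and $y$ for every $s$. It vanishes unless $t\in G$, and its Hermite coefficients again satisfy \eqref{hermite}. If $y,y'$ have correlation $q$, it follows that
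\begin{equation}\label{decor}
\E[\tilde\psi(s,y)\tilde\psi(s,y')]\le O(Q^{-4})\max_{j\ge2}\,(j+1)|q|^j\le O(Q^{-4})\frac{q^2}{1-q^2}.
\end{equation}

Let $V=\E[\tilde\psi^2\chi^2]$ and $\varphi_T(t)=\varphi(t)\PP(|s|\le T\mid t)$, a smooth positive function. On a good piece, $z(t)=(c_I-t)+z(c_I)$ with $|z(c_I)|\le2\zeta$. Moreover $\int_I(c_I-t)\varphi_T$ and $\int_I(c_I-t)t\varphi_T$ are $O(|I|^3)$, and $\sum_I|I|^3=O(Q^{-2})$. In the tangential case $\E[h\chi]=\E\chi^2$. In both cases we obtain
\begin{equation}\label{gain}
V=\E\chi^2\int\psi^2\varphi_T+O(Q^{-3}),\qquad \E[X\tilde\psi\chi]=V+O(\zeta Q^{-2}).
\end{equation}

To bound $V$ from below, take a closed interval $H\subset[-2T,2T]$. It contains at most $(\nu(H)+\gamma|H|+o(1))Q$ pieces, and the good ones have total length $|H|-o(1)$. By H\"older's inequality,
\[
\liminf\ Q^2\!\!\sum_{\text{good }I\subset H}\!\!|I|^3\ge\frac{|H|}{(\nu(H)/|H|+\gamma)^2}.
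\]
Use $\int_I(c_I-t)^2dt=|I|^3/12$, sum over a dyadic partition of $[-2T,2T]$, and let its mesh tend to zero. Lebesgue's differentiation theorem and Fatou's lemma give
\begin{equation}\label{Vlow}
\liminf Q^2V\ge C_{\gamma,T}:=\frac{\E\chi^2}{12}\int_{-2T}^{2T}\frac{t^{a}\varphi_T(t)}{(\lambda(t)+\gamma)^2}\,dt>0,
\end{equation}
where $a=2$ in the radial case and $a=0$ in the tangential case. As $T\to\infty$ and then $\gamma\to0$, the constant $C_{\gamma,T}$ tends to $I_\eta(\lambda)$ or $I_\sigma(\lambda)$, respectively.

With either sign, define
\[
\Psi=\pm\kappa\sqrt{2/(\beta V)}\;\tilde\psi(s,y)\chi(h).
\]
Then $\|\Psi\|_\infty=O(\beta^{-1/2})$ and $M\E\Psi^2=2\kappa^2d\log Q$. By \eqref{decor} and \eqref{Vlow}, Lemma \ref{plant} applies whenever $m\le M$ and $n/d\to1$. By \eqref{gain} and \eqref{Vlow},
\begin{equation}\label{shift}
\pm\E[X\Psi]\ge(\kappa-o(1))\sqrt{2C_{\gamma,T}}\,\Delta .
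\end{equation}

\smallskip\noindent\emph{Step 3: prescribing a few large measurements.}
Let $\bPhi_0$ consist of the first $k=\lceil d/R^2\rceil$ rows. With probability $1-o(1)$ its least singular value is at least $\kappa\sqrt d$, and we work on this event. Choose $r_1,r_2\in\cR$. If $r_j\ne0$, write $r_j=z(t_j)/t_j$ and put $k_j=\lfloor\kappa^4d/(2t_j^2)\rfloor$. If $r_j=0$, put $k_j=0$. Define two vectors in $\R^k$ by
\[
\bt=(t_1\one_{k_1},\,t_2\one_{k_2},\,0),\qquad \bh=(t_1\one_{k_1},\,-t_2\one_{k_2},\,0).
\]
For all $c,c'\in\R$,
\[
\|c\bt/\kappa+c'\bh\|_2^2\le\tfrac12\kappa^4d\big((c/\kappa+c')^2+(c/\kappa-c')^2\big)\le\kappa^2d\,(c^2+c'^2).
\]
So the Gram matrix of $\bPhi_0^\dagger\bt/\kappa$ and $\bPhi_0^\dagger\bh$ is at most the identity. Adding suitable vectors from $\ker\bPhi_0$ gives an orthonormal pair $\bu,\bv$ with $\kappa\bPhi_0\bu=\bt$ and $\bPhi_0\bv=\bh$.

Let $W\subset\ker\bPhi_0$ be a subspace of dimension $n=d-k-2$ orthogonal to $\bu$ and $\bv$. For each unit vector $\bw\in W$, the signal $\bx=\kappa\bu+\gamma\bw$ has unit norm and satisfies $\bPhi_0\bx=\bt$. Consider the statistic $\ip{\bxi(\bx)}{\bx}$ in the radial case and $\ip{\bxi(\bx)}{\bv}$ in the tangential case. The first $k$ rows contribute to it a deterministic amount $b_0$. Since $t_j^2=o(d)$ and $|r_j|\le\omega$,
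\begin{equation}\label{outlier}
b_0=\frac{\kappa^4(r_1+r_2)+o(\omega)}{2\alpha}\ \ \text{(radial)},\qquad
b_0=\frac{\kappa^4(r_1-r_2)+o(\omega)}{2\alpha}\ \ \text{(tangential)}.
\end{equation}

\smallskip\noindent\emph{Step 4: planting.}
Given $\bPhi_0$, draw $\bw$ uniformly from the unit sphere of $W$. Then draw the other $M-k$ rows independently with density
\[
1+\Psi(\ip{\ba}{\bu},\ip{\ba}{\bv},\ip{\ba}{\bw})
\]
relative to $N(0,I_d)$. By Lemma \ref{plant}, this changes the law of $\bPhi$ by $o(1)$ in total variation. Hence \eqref{quantile} remains true, and it bounds our statistic. That statistic equals $b_0+M^{-1}\sum_{i>k}X_i'$, where the $X_i'$ are independent copies of $X$ under the density $1+\Psi$.

Couple each tilted triple $(s,h,y)$ maximally with a standard normal one, and let $X_i$ be the value of $X$ at the latter. If the two triples differ, both lie in $\{\Psi\ne0\}$, where $|X|\le4T\zeta$. Thus $X_i'-X_i$ has mean $\E[X\Psi]$ and size at most $8T\zeta$. Put
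\[
Y=\frac1M\sum_{i>k}X_i,\qquad b=b_0+\frac{M-k}M\,\E[X\Psi].
\]
Chebyshev's inequality and \eqref{zeta} yield
\begin{equation}\label{key}
\PP\big\{|Y+b|\le\cE+o(\cE+\Delta)\big\}\ge0.99-o(1).
\end{equation}

The law of $Y$ does not depend on $r_1$, $r_2$ or the sign of $\Psi$. Two events of probability greater than $1/2$ must intersect, so two values of $b$ from the same case differ by at most $2\cE+o(\cE+\Delta)$. Take $r_\pm\in\cR$ with $r_+-r_-\ge(1-o(1))\omega$. In the radial case compare $(r_1,r_2)=(r_+,r_+)$ with $(r_-,r_-)$. In the tangential case compare $(r_+,r_-)$ with $(r_-,r_+)$. Each time, give $\Psi$ the plus sign for the first pair and the minus sign for the second. By \eqref{shift} and \eqref{outlier},
\[
\cE+o(\cE+\Delta)\ge\kappa\sqrt{2C_{\gamma,T}}\,\Delta+(\kappa^4-o(1))\frac{\omega}{2\alpha}.
\]
Letting $T\to\infty$ and then $\gamma\to0$ proves (a).

For (b), use the radial case. Now $\E Y=0$ and $\E Y^2\le\eta^2/M=o(\Delta^2)$, so \eqref{key} gives $|b|\le\cE+o(\cE+\Delta)$. Take $r_1=r_2$ of nearly maximal modulus, give $\Psi$ the same sign, and pass to the limit in $T$ and $\gamma$ as before.
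\end{proof}

\subsection{A matching upper bound}

We first bound the energy that any signal can put into large measurements.

\begin{lem}\label{tail}
For $r\ge0$,
\[
\E\sup_{\bx\in S^{d-1}}\frac1M\sum_{i=1}^M\ip{\ba_i}{\bx}^2\,\one\{|\ip{\ba_i}{\bx}|>r\}\lesssim e^{-r^2/8}+\frac1\alpha .
\]
\end{lem}

\begin{proof}
The supremum is at most $4Z^2/M$, where
\[
Z=\sup_{\bx}\big\|(|\bPhi\bx|-r/2)_+\big\|_2=\sup_{\bx}\sup_{\|\bw\|_2\le1}\Big(\ip{\bw}{\bPhi\bx}-\frac r2\|\bw\|_1\Big).
\]
By the Sudakov-Fernique inequality, the expectation does not decrease if $\ip{\bw}{\bPhi\bx}$ is replaced by $\ip{\bw}{\bg}+\ip{\bx}{\bg'}$, with $\bg,\bg'$ independent and standard normal. Since $\E(|g|-r/2)_+^2\le e^{-r^2/8}$, we get $\E Z\le\sqrt Me^{-r^2/16}+\sqrt d$. Finally, $Z$ is a $1$-Lipschitz function of $\bPhi$, so its variance is at most $1$.
\end{proof}

\begin{prop}\label{upper}
Fix $A,T\ge1$, and let $\rho\in[0,1]$ vary along the sequence. Suppose that $f$ is a nondecreasing $Q$-level quantizer with
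\begin{equation}\label{profile}
|z(t)|\le\frac{A(1+t^2)}Q\quad\text{for all }t,\qquad -\rho\le\frac{z(t)}t\le0\quad\text{for }T<|t|<4\sqrt d .
\end{equation}
Let $\mu,\sigma,\eta$ be its parameters, and put $c=\mu-\rho/(2\alpha)$. Then
\[
\cE(f/c)\le\sqrt2\,Q\max(\sigma,\eta)\,\Delta+\frac\rho{2\alpha}+o\Big(\Delta+\frac\rho\alpha\Big).
\]
\end{prop}

\begin{proof}
By \eqref{profile}, the numbers $\sigma$, $\eta$ and $\mu-1$ are $O(1/Q)$. We split $\bxi(\bx)$ according to whether $t_i=\ip{\ba_i}{\bx}$ exceeds $\bar r=\alpha^{1/4}$ in modulus.

\smallskip\noindent\emph{Step 1: large measurements.}
Let $S(\bx)=\{i:|t_i|>\bar r\}$. Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item Every $\bx$ has $|S(\bx)|\le d\alpha^{-1/3}$. Indeed, Lemma \ref{tail} gives $\E\sup_{\bx}|S(\bx)|\lesssim d\alpha^{-1/2}$.
\item Every submatrix of $\bPhi$ with at most $d\alpha^{-1/3}$ rows has norm at most $(1+o(1))\sqrt d$. This is a union bound over $e^{o(d)}$ submatrices.
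\item Every row has norm less than $y=\max(\bar r,4\sqrt d)$, since $Me^{-y^2/4}\to0$.
\end{itemize}
On these events, $T<|t_i|<4\sqrt d$ for $i\in S(\bx)$. The rows in $S(\bx)$ contribute $B\bx$ to $\bxi(\bx)$, where
\[
B=\frac1M\sum_{i\in S(\bx)}\frac{z(t_i)}{t_i}\,\ba_i\ba_i^T .
\]
This symmetric matrix has its spectrum in $[-(1+o(1))\rho/\alpha,\,0]$. Uniformly in $\bx$, we therefore have
\begin{equation}\label{large}
\Big\|B\bx+\frac\rho{2\alpha}\bx\Big\|_2\le(1+o(1))\frac\rho{2\alpha}.
\end{equation}

\smallskip\noindent\emph{Step 2: clipping the other measurements.}
For unit vectors $\bx,\bv$, write $t=\ip{\ba}{\bx}$, $h=\ip{\ba}{\bv}$ and $u=\max(|t|,|h|)$. Suprema below are over $(\bx,\bv)$. Define
\[
X=z(t)h\,\one\{|t|\le\bar r\},\qquad X_r=z([t]_r)\,[h]_r ,
\]
where $[\cdot]_r$ is the projection onto $[-r,r]$. Note that $PX=(\mu-1)\ip{\bx}{\bv}+o(\Delta)$ uniformly.

Let $r\ge4$. Then $|X_r|\le U_r:=2Ar^3/Q$. Each of $f([t]_r)$, $[t]_r$ and $[h]_r$ is a fixed monotone function of a linear form, so it ranges over a VC-subgraph class of index at most $d+2$ \cite[Lemmas 2.6.15 and 2.6.18]{VW}. These three classes are bounded by $2Ar^2$, $r$ and $r$. By \cite[Theorem 2.6.7]{VW}, the covering number of $\{X_r\}$ at radius $\epsilon U_r$ is at most $(C_0Q/\epsilon)^{C_0d}$ for an absolute constant $C_0$. For classes of differences of two such functions, with clipping levels in $[4,r]$ and $L^2$ norms at most $2\vartheta U_r$, Theorem \ref{maximal} thus gives the bound
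\begin{equation}\label{diff}
\lesssim U_r\left(\vartheta\sqrt{\frac{\log(e/\vartheta)}\beta}+\frac{\log(e/\vartheta)}\beta\right).
\end{equation}

Now fix $r\ge4$, put $r_j=2^jr$, and let $r_N$ be the first of these to exceed $4\sqrt{\log\beta}$. Eventually $r_N\le8\sqrt{\log\beta}\le\bar r$. The function $X_{r_j}-X_{r_{j-1}}$ vanishes unless $u>r_j/2$, so \eqref{diff} applies to it with $\vartheta=2e^{-r_j^2/16}$. Summing over $1\le j\le N$ gives
\begin{equation}\label{layers}
\E\sup|(P_M-P)(X_{r_N}-X_r)|\lesssim A\Delta\sum_{j\ge1}r_j^4e^{-r_j^2/16}+\frac{Ar_N^5}{Q\beta}\lesssim Ae^{-r^2/8}\Delta+o(\Delta).
\end{equation}
What remains satisfies
\[
|X-X_{r_N}|\lesssim\frac AQ\,u^2\min(u,\bar r)\one\{u>r_N\}
=\frac AQ\,u^2\Big(r_N\one\{u>r_N\}+\int_{r_N}^{\bar r}\one\{u>y\}\,dy\Big).
\]
Applying Lemma \ref{tail} to both $t$ and $h$, we find
\begin{equation}\label{rest}
\E\sup\,(P_M+P)|X-X_{r_N}|\lesssim\frac AQ\Big(r_Ne^{-r_N^2/8}+\frac{\bar r}\alpha\Big)=o(\Delta).
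\end{equation}

\smallskip\noindent\emph{Step 3: a net.}
Fix a small $\delta>0$. Approximate $\bx$ by $\bx_0$ from a $(\delta/Q)$-net of the sphere, and $\bv$ by $\bv_0$ from a $\delta$-net. There are at most $Q^{(1+o(1))d}$ pairs $(\bx_0,\bv_0)$.

The variables $\ip{\ba}{\bx+\bx_0}$ and $\ip{\ba}{\bx-\bx_0}$ are independent. Conditioning on the second shows that a given threshold separates $\ip{\ba}{\bx}$ from $\ip{\ba}{\bx_0}$ with probability at most $\|\bx-\bx_0\|_2$. So the two lie in different cells with probability at most $\delta$. Within a cell, $z([t]_r)$ is $1$-Lipschitz in $t$. Passing to the net therefore changes $X_r$ by $\lesssim\sqrt\delta\,U_r$ in $L^2$. By \eqref{diff}, the largest resulting change in $(P_M-P)X_r$ has expectation
\begin{equation}\label{net}
\lesssim Ar^3\sqrt{\delta\log(1/\delta)}\,\Delta+o(\Delta).
\end{equation}

With $q=\ip{\bx}{\bv}$ we have
\[
\E[z(t)^2h^2]=q^2\eta^2+(1-q^2)\sigma^2\le\max(\sigma,\eta)^2,
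\]
and the $L^2$ distance from $X_r$ to $z(t)h$ is at most $C_1Ae^{-r^2/8}/Q$, with $C_1$ absolute. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, all pairs in the net satisfy
\[
|(P_M-P)X_r|\le(1+o(1))\sqrt{\frac2\beta}\Big(\max(\sigma,\eta)+\frac{C_1Ae^{-r^2/8}}Q\Big)+O\Big(\frac{U_r}\beta\Big).
\]
Apply Markov's inequality to \eqref{layers}, \eqref{rest} and \eqref{net}, and let $\delta\to0$ and then $r\to\infty$. With probability $1-o(1)$,
\[
\sup|(P_M-P)X|\le\sqrt2\,Q\max(\sigma,\eta)\,\Delta+o(\Delta).
\]

\smallskip\noindent\emph{Step 4: rescaling.}
Together with \eqref{large}, this bounds $\sup_{\bx}\|\bxi(\bx)-(c-1)\bx\|_2$ by the right-hand side of the proposition. By \eqref{normal}, the same bound holds for $\sup_{\bx}\|\bx'-c\bx\|_2$, because $\alpha^{-1/2}|c-1|=o(\Delta+\rho/\alpha)$. The quantizer $f/c$ produces the estimate $\bx'/c$, and $c\to1$.
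\end{proof}

\subsection{Optimal quantization}

\begin{thm}\label{main}
Under \eqref{regime}, $\cE_*=(1+o(1))F_*$, where $F_*$ is given by \eqref{formula}.
\end{thm}

\begin{proof}
Put
\[
F(p,p')=\frac{\sqrt{2C_*}\,\Delta}p+\frac{1-d^{-1/(p'Q)}}{2\alpha},
\]
so that $F_*=\inf_pF(p,1-p)=O(\Delta+1/\alpha)$. The function $F$ decreases in each variable. By concavity of $1-e^{-y}$,
\begin{equation}\label{scale}
F(p/c,p'/c)\le c\,F(p,p')\qquad\text{for }c\ge1 .
\end{equation}

\smallskip\noindent\emph{Lower bound.}
Suppose that $\cE(f)\le(1-\epsilon)F_*$ along a subsequence, for a fixed $\epsilon>0$. We may assume that $f$ has point density $\lambda$ and mass $p$. Fix $\delta>0$ and take $R=\log d$.

At most $(1-p+o(1))Q$ thresholds have modulus $R$ or more. One of the intervals $\pm[R,\sqrt d/R]$ therefore meets at most $(1-p+o(1))Q/2$ cells. Its logarithmic length is $(\frac12-o(1))\log d$. Hence it contains points $t,t'$ of a single cell with
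\[
t/t'=\pi_0:=d^{-1/((1-p+\delta)Q)} .
\]
With $y=f(t)/t$, the set $1+\cR$ contains $1$, $y$ and $\pi_0y$. If $y\ge1$, then $y-\pi_0y\ge1-\pi_0$. If $y<1$, then $1-\pi_0y\ge1-\pi_0$. Thus $\omega\ge1-\pi_0$. By Lemma \ref{density}, we may apply Proposition \ref{lower}(a) with $C=C_*/(p+\delta)^2$. Using \eqref{scale}, we get
\[
\cE(f)\ge(1-o(1))F(p+\delta,1-p+\delta)\ge\frac{1-o(1)}{1+2\delta}\,F_* .
\]
For small $\delta$ this is a contradiction.

\smallskip\noindent\emph{Upper bound.}
By \eqref{scale}, for each $c>1$ a fixed finite set of values of $p$ attains $F_*$ within a factor $c$. It is therefore enough to show that $\cE_*\le(1+o(1))F(p,1-p)$ for each fixed $p\in(0,1)$. Fix $\delta\in(0,1)$ and $T\ge1$, and let
\[
n_1=\lfloor(1-\delta)pQ\rfloor,\qquad n_2=\lfloor(1-\delta)(1-p)Q/2\rfloor,\qquad n_3=\lfloor\delta Q/2\rfloor .
\]
Use the following thresholds, which number fewer than $Q$ when $Q$ is large:
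\begin{itemize}
\item the $j/n_1$-quantiles of $\lambda_*$, for $0<j<n_1$;
\item the points $\pm(4\sqrt d)^{j/n_2}$, for $0\le j\le n_2$;
\item the points $\cot(\pi j/n_3)$, for $0<j<n_3$, and the points $\pm T$.
\end{itemize}
On each cell inside $[-T,T]$, let $f$ be the midpoint. On every other cell, let $f$ be the endpoint nearer to zero. This quantizer is nondecreasing.

If $t$ lies between two consecutive cotangent points, then $|z(t)|$ is at most their distance, which is $\lesssim(1+t^2)/n_3$. Otherwise $|t|\gtrsim n_3$, and $|z(t)|\le|t|\lesssim t^2/n_3$. The first half of \eqref{profile} thus holds for large $Q$ with a constant $A\lesssim1/\delta$ that does not depend on $T$. The geometric thresholds give the second half, with
\[
\rho=1-(4\sqrt d)^{-1/n_2}\le\frac{1+o(1)}{1-\delta}\Big(1-d^{-1/((1-p)Q)}\Big).
\]
Uniformly for $|t|<T$, the cell of $t$ has length at most $(1+o(1))/(n_1\lambda_*(t))$, and $z^2$ has average $|I|^2/12$ on such a cell $I$. Using Lemma \ref{density} there and \eqref{profile} elsewhere, we obtain
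\[
\limsup Q^2\max(\sigma,\eta)^2\le\frac{C_*}{(1-\delta)^2p^2}+A^2\int_{|t|>T}(1+t^2)^3\varphi(t)\,dt .
\]
Apply Proposition \ref{upper}, and let $T\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{cor}\label{cases}
Assume \eqref{regime}.
\begin{enumerate}
\item[(a)] If $\log d=o(Q)$, then
\[
\cE_*=\frac{1+o(1)}Q\left[\Big(\frac{2C_*\,d\log Q}M\Big)^{1/4}+\Big(\frac{d\log d}{2M}\Big)^{1/2}\right]^2 .
\]
\item[(b)] If $M\ge d\log^2d$, then $\cE_*=(1+o(1))\sqrt{2C_*}\,\Delta$. In this case the empirical distribution of the thresholds of any quantizers with $\cE(f)/\cE_*\to1$ converges weakly to $\lambda_*(t)\,dt$.
\end{enumerate}
\end{cor}

\begin{proof}
As above, it is enough to evaluate $F(p,1-p)$ for fixed $p$. In (a), its second term is asymptotic to $\log d/(2\alpha(1-p)Q)$, and $\min_p\,(a/p+b/(1-p))=(\sqrt a+\sqrt b)^2$. In (b), the second term is $o(\Delta)$. By Proposition \ref{lower}(a), every subsequential point density of an optimal sequence then has $\max(I_\sigma,I_\eta)\le C_*$. Lemma \ref{density} forces $\lambda=\lambda_*$, which accounts for all of the mass.
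\end{proof}

\subsection{Comparison with Lloyd-Max quantization}

Let $f_{\mathrm{LM}}$ be the quantizer proposed in \cite{Gu}, which minimizes $\sigma$ subject to $\mu=1$.

\begin{cor}\label{LM}
Under \eqref{regime},
\[
\liminf\frac{\cE(f_{\mathrm{LM}})}{\cE_*}\ge\sqrt{\frac{3\sqrt3\,\pi}{2C_*}}>1.2 .
\]
If also $\log Q=o(d)$, then
\begin{equation}\label{LMbound}
\cE(f_{\mathrm{LM}})\ge(1-o(1))\Big(\sqrt{3\sqrt3\,\pi}\;\Delta+\frac dM\Big).
\end{equation}
If in addition $\log d=o(Q)$ and $M/d=o(Q^2/\log Q)$, then $\cE(f_{\mathrm{LM}})/\cE_*\to\infty$.
\end{cor}

\begin{proof}
Any $f$ with $\mu\ne0$ satisfies
\[
\E(f(g)/\mu-g)^2=\frac{\E f(g)^2}{\mu^2}-1,\qquad \min_c\,\E(cf(g)-g)^2=1-\frac{\mu^2}{\E f(g)^2}.
\]
So $f_{\mathrm{LM}}$ is a quantizer of least mean squared error, multiplied by a factor that tends to $1$. Such quantizers have mean squared error $O(Q^{-2})$ and the $N(0,3)$ point density \cite[Theorems 6.2 and 7.5]{GL}, and their levels are $O(\sqrt{\log Q})$ \cite{PS}. For this density $I_\eta=3\sqrt3\pi/2$. The nearest-neighbor rule gives $|z(t)|\lesssim1+|t|$, so splitting at $g^2=10\log Q$ shows that $\eta^2=O(Q^{-2}\log Q)=o(M\Delta^2)$.

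In proving lower bounds of order $\Delta+1/\alpha$ we may assume that $\cE(f_{\mathrm{LM}})=O(\Delta+1/\alpha)$. Proposition \ref{lower}(b) then gives the first term of \eqref{LMbound} under \eqref{regime} alone. If $\log Q=o(d)$, choose $R$ with $R^2\log Q=o(d)$. Then $z(t)/t\to-1$ at $t=\sqrt d/R$, which gives \eqref{LMbound} in full.

To prove the first claim, pass to a subsequence. If $\log Q=o(d)$, compare \eqref{LMbound} with $F_*\le\sqrt{2C_*}\Delta+d/(2M)$. If $\log Q/d$ is bounded away from zero, the second term of $F(p,1-p)$ is $o(\Delta)$ for fixed $p$, and the first term of \eqref{LMbound} suffices. The last claim holds because its hypotheses give $F(\frac12,\frac12)=o(d/M)$.
\end{proof}

\begin{rmk}[The constraint $\mu=1$]
The quantizer built in Theorem \ref{main} rounds large inputs toward zero. Depending on the signal, this shrinks the estimate by up to $\rho d/M$. The rescaling in Proposition \ref{upper} centers that range, and the resulting gain is $1+(1+o(1))\rho d/(2M)$. The construction therefore carries a small deliberate bias.
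\end{rmk}

\section{Numerical Values}

The proofs do not depend on the decimal values in this section. In terms of Tricomi's confluent hypergeometric function $\mathrm U$,
\[
\frac{J(\theta)^3}{12}=\frac{\sqrt3\pi}2\Big(\E(1-\theta+3\theta g^2)^{1/3}\Big)^3
=3\sqrt3\,\pi\,\theta\;\mathrm U\Big(-\frac13,\frac16,\frac{1-\theta}{6\theta}\Big)^3 .
\]
Evaluating the series for $\mathrm U$ gives $\theta_*\approx0.82$ and $C_*\approx4.50$. The density $\lambda_*$ has a local minimum at the origin and two maxima near $\pm1.34$.

\begin{center}
\begin{tabular}{lccc}
\hline
point density & $I_\sigma$ & $I_\eta$ & $\sqrt{2\max(I_\sigma,I_\eta)}$\\
\hline
Lloyd-Max, $N(0,3)$ & $2.72$ & $8.16$ & $4.04$\\
$\lambda_*$ & $4.50$ & $4.50$ & $3.00$\\
\hline
\end{tabular}
\end{center}

The constant in Corollary \ref{LM} is about $1.35$. The column $I_\sigma$ shows the cost of the improvement, since $\sigma$ governs the error for a fixed signal.

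\section{Conclusion}

When one matrix must serve all signals, the quantizer should balance $\sigma$ against $\eta$. When $M/d$ is small compared with $\log^2d/\log Q$ and there are many more than $\log d$ levels, it should spend most of them on inputs that a fixed signal would almost never produce. Formula \eqref{formula} gives the optimal division of the thresholds and the resulting error to first order. The result is asymptotic: we have not quantified the $o(1)$ terms, which may decay only logarithmically in $Q$. The range $M=O(d\log Q)$ and the sharp constants for sparse or low-rank signals remain open.

\end{document}
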